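# The Price of Experience: How Many Jockeys Replace Knowledge of the Service Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tenant joins one of several M/M/1 queues, each with a backlog of order $n$. It learns the unknown service rates from departures while it waits. It may renege to its local device, and it may jockey at most $k$ times. We determine its extra delay over a tenant who knows the rates. This delay tends to zero if staying is best and grows like $\ln n$ if reneging is best. If another queue is best, it grows like the $k$-fold iterated logarithm of $n$. We find the exact constants and one rule that attains them all. For two nearly tied queues we also find the minimax delay for every quota and rate gap. Three quotas emerge. One jockey attains the worst-case order $n^{2/3}$. Bounded extra delay at fixed rates takes $\log^* n-O(1)$ jockeys. The optimal order at all rate gaps simultaneously takes $\Theta(\ln n)$ jockeys.

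## I. Introduction

The value of watching a queue has mostly been studied with known service rates. Hlynka et al. [2] show that a customer can gain by observing two queues before joining one, and Hassin and Haviv [3] price queue-length information under jockeying. With unknown rates, Cripps and Thomas [4] study customers who learn while waiting in a single queue and decide when to quit. A larger literature bounds the learning regret of a scheduler or dispatcher that handles a long stream of jobs [5]–[7]. It does not describe a single job that must pay for its own observations.

### A. Motivation

Kiggundu, Han and Schotten [1] compare *knowledge*, a Markov estimate based on the true rates, with *experience*, a learned feed, for edge tenants who renege and jockey. They argue that estimators with error $o(n)$ give the same limiting outcome at backlog $n$. Their patience is fixed, and their proof charges a jockey the full wait of the queue it left, so that every request fails in the limit. Here a jockey gives up its old wait, and all options take time of order $n$. We use none of their results.

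Their comparison leaves out the cost of acquiring experience. A tenant who watches and then stays has lost nothing. A tenant who watches and then jockeys lands behind everyone who arrived in the meantime. A wrong jockey can be undone, while a wrong renege cannot. Quotas are among the controls that [1] suggests for limiting migration overhead. We therefore ask: *how many jockeys must a tenant be allowed before experience is as good as knowledge?*

### B. Contribution of this Paper

To our knowledge, this question has not been studied. We prove the following.

- **Exact price of experience.** With $k$ jockeys, the optimal extra delay is an explicit constant times the $k$-fold iterated logarithm of $n$ when another queue is best. It is an explicit constant times $\ln n$ when reneging is best. The same law governs the probability that total-time patience runs out.
- **Quota for bounded loss.** The extra delay can be kept bounded whenever one queue is strictly best if and only if the quota is at least $\log^* n-O(1)$.
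- **Near ties.** For the dual system we find the minimax extra delay, uniformly in backlog, quota and rate gap. We also find the cost of not knowing the gap, which is a factor of order $\ln(e+(\ln n)/k)$ for $k\ge2$.

Several ingredients are borrowed. The efficiency condition and the last change of measure in Theorem II.1 follow Lai and Robbins [8]. The test statistic uses the method of mixtures [9] against a composite alternative, as in [10]. For $k=1$, that theorem is essentially classical sequential testing. The idea that rare corrections may be expensive gives towers of exponentials in feedback coding; see Gallager and Nakiboğlu [11], who credit it to Zigangirov. Iterated logarithms also arise when decoding times [12] or sampling rounds [13] are limited. Our tenant may observe continuously and move at any time, so our lower bounds must count changes of position. Switching budgets against adversarial losses are treated in [14]. The argument across scales in Theorem III.1(b) adapts the idea behind Farrell's bound for power-one tests [15], [16] to decisions that can be revised.

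Section II gives the model and the results at fixed rates. Section III treats the dual system, and Section IV concludes. All proofs are in the Appendix.

## II. System Modeling

### A. Setup and Assumptions

There are $d\ge2$ independent first-come-first-served M/M/1 queues. Queue $i$ has a Poisson arrival process $A_i$ of rate $\lambda_i>0$ and a Poisson process $D_i$ of potential service completions of rate $\mu_i>0$. Put $\theta=(\mu_1,\dots,\mu_d)$ and $\rho_i=\lambda_i/\mu_i$. At time $0$, queue $i$ holds $n_i=\lceil b_in\rceil$ requests, and the tenant joins the tail of queue 1. Other requests neither renege nor jockey.

The tenant may jockey instantly to the tail of another queue, at most $k\ge1$ times. It may also renege, irrevocably, and then finishes locally after a further time $T_{local}=w_0n$. We call this option $0$ and put $\rho_0=1$. The positive numbers $\lambda_i,b_i,w_0$ are fixed, and $n\ge3$.

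A *policy* may use the history $\mathcal F_t$ of all the processes $A_i,D_i$, private randomness, and every parameter except $\theta$. Let $J(t)$ be the option occupied at time $t$, frozen after completion, and let $N(t)$ count the jockeys up to time $t$. For $t<0$ put $J(t)=1$ and $N(t)=0$. Let $J$ be the final option, $\sigma$ the time of the last move ($0$ if there is none), and $S$ the completion time.

### B. Model of the Knowledge: The Informed Tenant

Let $\Gamma_i(m)$ be the $m$-th point of $D_i$. Choosing queue $i$ at time $0$ gives the Erlang completion time $W_i=\Gamma_i(n_i+1)$. Put $W_0=T_{local}$ and $W_*=\min_{0\le i\le d}W_i$. Under every policy,

$$S\ge\Gamma_J\big(n_J+1+A_J(\sigma)\big)\ \text{ if }J\ge1,\qquad S=W_0+\sigma\ \text{ if }J=0. \tag{1}$$

Let $V_n(\theta)$ be the infimum of $\mathbb E_\theta S$ for a tenant who knows $\theta$ and may make any finite number of moves. By (1), $\mathbb E_\theta W_*\le V_n(\theta)\le\min_i\mathbb E_\theta W_i$. The *regret* of a policy is

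$$R_n(\theta)=\mathbb E_\theta S-V_n(\theta)\ge0. \tag{2}$$

Put $w_i=b_i/\mu_i$ for $i\ge1$. Option $j\in\{0,\dots,d\}$ is best on the open set $\Theta_j=\{\theta: w_j<w_i\text{ for all }i\ne j\}$. Let

$$\mathcal A_j=\bigcup_{1\le i\le d,\ i\ne j}\Theta_i$$

be the set where a *queue* other than $j$ is best. For $\theta\in\Theta_j$ define

$$I(\theta)=\inf_{\theta'\in\mathcal A_j}K(\theta,\theta'),\qquad K(\theta,\theta')=\sum_{i=1}^d\Big(\mu_i\ln\frac{\mu_i}{\mu_i'}-\mu_i+\mu_i'\Big). \tag{3}$$

Since $\Theta_j$ is open and disjoint from $\mathcal A_j$, we have $0<I(\theta)<\infty$.

### C. Model of the Experience: Escalating Evidence

Define $L_0(x)=x$ and $L_{m+1}(x)=\max\{1,\ln L_m(x)\}$. For $x\ge1$, let $\log^*x=\min\{m:L_m(x)=1\}$. The evidence for option $j$ at time $t$ is

$$Z_j(t)=\sum_{i=1}^d\ln\frac{D_i(t)!}{(1+t)^{D_i(t)+1}}-\sup_{\theta'\in\mathcal A_j}\sum_{i=1}^d\big(D_i(t)\ln\mu_i'-\mu_i't\big). \tag{4}$$

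Let $H=\min_{i\ge1}\Gamma_i(n_i)$. Before time $H$ no queue is empty, so the $D_i(t)$ are ordinary departure counters.

If $k>\log^*n$, replace $k$ by $\log^*n$, which does not change $L_k(n)$. Set

$$\ell_m=L_{k+1-m}(n),\qquad a_m=\ell_m+\sqrt{\ell_m},\qquad 1\le m\le k. \tag{5}$$

The *escalation rule* acts at integer times $1\le t<H$:

1. If $Z_0(t)\ge a_k$, renege.
2. Otherwise let $i\ge1$ maximize $Z_i(t)$. Jockey to $i$ if the tenant is elsewhere, has made $m<k$ jockeys, and $Z_i(t)\ge a_{m+1}$.

Thus a jockey needs little evidence when many remain in reserve.

A policy that guesses blindly does well when its guess is right, so a pointwise lower bound needs a restriction. Call a sequence of policies with quota $k$ *efficient* if $R_n(\theta)=O(L_{k-1}(n)^\varepsilon)$ for all $\varepsilon>0$ and all $\theta\in\Theta_1\cup\dots\cup\Theta_d$.

**Theorem II.1 (Exact price of experience).** *Fix $k\ge1$. As $n\to\infty$, the escalation rule has*

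$$R_n(\theta)=\begin{cases}o(1),&\theta\in\Theta_1,\\[2pt] \big(\rho_j/I(\theta)+o(1)\big)\,L_k(n),&\theta\in\Theta_j,\ 2\le j\le d,\\[2pt] \big(1/I(\theta)+o(1)\big)\ln n,&\theta\in\Theta_0.\end{cases} \tag{6}$$

*Every efficient sequence of policies with quota $k$ satisfies (6) with $\ge$ in place of $=$.*

Each extra jockey takes one more logarithm of the loss. Yet when a queue is best, the rule uses a second jockey with probability at most $e^{-a_1}\to0$. The spare jockeys help by making an early first move safe.

*Proof: See Appendix.*

Now give the tenant a total-time patience $T$, independent of everything else and hidden from the policy. Assume that $T/n$ has a fixed density $f$ that is bounded, continuous and positive on $(0,\infty)$. Let $\Pi_n(\theta)$ be the excess of $\Pr_\theta(S>T)$ over its infimum for an informed tenant.

**Corollary II.2 (Total-time patience).** *Theorem II.1 remains true if, for $\theta\in\Theta_j$, the regret $R_n(\theta)$ is replaced by $n\Pi_n(\theta)/f(w_j)$, both in (6) and in the definition of efficiency.*

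*Proof: See Appendix.*

**Theorem II.3 (Quota for bounded regret).** *Let $\theta\in\Theta_j$ and $\theta'\in\Theta_{j'}$ for distinct $j,j'\ge1$. There are $c,C>0$ such that, for all $n\ge3$ and $k\ge1$, every policy with quota $k$ has*

$$1+\max\{R_n(\theta),R_n(\theta')\}\ge c\,L_k(n), \tag{7}$$

*while for the escalation rule the left side is at most $CL_k(n)$. Hence quotas $k_n\ge1$ allow regret bounded in $n$ at every point of $\Theta_1\cup\dots\cup\Theta_d$ if and only if $k_n\ge\log^*n-O(1)$.*

*Proof: See Appendix.*

## III. Results for the Dual System

Let $d=2$, as in [1]. If $\theta\in\Theta_2$ and $w_0\ge(b_1+b_2)/(\mu_1+\mu_2)$, convexity places the infimum in (3) on the ray where $\theta'$ is proportional to $(b_1,b_2)$. Minimizing along this ray gives

$$I(\theta)=\sum_{i=1}^2\mu_i\ln\frac{\mu_i(b_1+b_2)}{b_i(\mu_1+\mu_2)}. \tag{8}$$

For example, take $b_1=b_2=w_0=\lambda_2=1$ and $\theta=(1,2)$. Then $I(\theta)=\ln(32/27)$ and $\rho_2/I(\theta)\approx2.94$. This constant multiplies $\ln n$ with one jockey and $\ln\ln n$ with two.

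The constant diverges near a tie. To describe that regime, take $b_1=b_2=1$ and restrict $\theta$ to $[\mu_-,\mu_+]^2$, where $0<\mu_-<\mu_+$. Assume $w_0>1/\mu_-$, so that local processing is never best. Put

$$\delta(\theta)=\max\{|\mu_1-\mu_2|,\ n^{-1/3}\}.$$

Below, infima are over policies with quota $k$, and $\asymp$ hides constants that depend only on $\lambda_1,\lambda_2,\mu_\pm,w_0$.

**Theorem III.1 (Near ties).** *There are $\delta_0>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $k\ge1$.*

*(a) Known gap. For $n^{-1/3}\le\delta\le\delta_0$,*

$$\inf\ \sup_{\theta:\ \delta(\theta)\ge\delta}R_n(\theta)\asymp\delta^{-2}L_k(n\delta^3). \tag{9}$$

*This order is attained with at most $k$ scheduled comparisons of the departure counters.*

*(b) Unknown gap.*

$$\inf\ \sup_\theta\ \delta(\theta)^2R_n(\theta)\asymp\begin{cases}\ln n,&k=1,\\ L_1\big((\ln n)/k\big),&k\ge2.\end{cases} \tag{10}$$

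Taking $\delta=n^{-1/3}$ in (9) shows that the worst-case regret has order $n^{2/3}$ for every quota. With a known gap, $\log^*n$ jockeys attain $\delta^{-2}$, the best order under any quota. By (10), one policy attains this order at all gaps if and only if $k$ is at least of order $\ln n$.

*Proof: See Appendix.*

## IV. Conclusion and Outlook

The price of experience depends on how often a decision can be revised. Reneging cannot be revised, and it costs order $\ln n$ under every fixed quota. Jockeying can be revised, and a very small quota removes the dependence on the backlog. Near ties need a larger quota, because noise triggers jockeys on each of the roughly $\ln n$ time scales.

The results concern one learning tenant that sees all departure counters and moves instantly. Convergence in (6) is slow for $k\ge2$, so its constants should not be read as finite-backlog predictions. The main open case is a population of learners who see the same counters and may all move at once.

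## Appendix

### Preliminaries

Constants $c,C>0$ never depend on $n,k,t$ or the policy. They may depend on the rates under discussion, but those in (11), (12) and (16) are uniform over compact sets of rates.

Put $X=S-W_*\ge0$. For $\theta\in\Theta_j$ put $g=\min\{1,\min_{i\ne j}(w_i-w_j)\}$. The Erlang moments give $\mathbb E(W_i-nw_i)^4\le Cn^2$. Since $(z-a)^+\le z^4/a^3$ for $a>0$,

$$0\le\mathbb EX-R_n(\theta)\le\mathbb E(W_j-W_*)\le\frac{C}{ng^3}. \tag{11}$$

The same moment bounds give, for every event $B$,

$$\mathbb E\big[\max_iW_i;B\big]\le Cn\Pr(B)+\frac Cn,\qquad \Pr(H\le n^{3/4})\le\frac C{n^2}. \tag{12}$$

Let $\chi(\theta,\theta')=\sum_i(\mu_i-\mu_i')^2/\mu_i'$. On $\mathcal F_t$, the likelihood ratio of $\theta$ to $\theta'$ has second moment $e^{t\chi(\theta,\theta')}$ under $\theta'$. By Cauchy–Schwarz,

$$\Pr_\theta(B)^2\le e^{t\chi(\theta,\theta')}\Pr_{\theta'}(B),\qquad B\in\mathcal F_t. \tag{13}$$

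**Lemma 1 (Only the last move is paid for).** *If all moves occur before $H$ and depend only on $D_1,\dots,D_d$, then*

$$\mathbb EX=\mathbb E(W_J-W_*)+\mathbb E[\rho_J\sigma]. \tag{14}$$

*Proof.* On $\{J=0\}$ use (1). On $\{J=i\}$ with $i\ge1$, queue $i$ is nonempty up to $\sigma<H$ and holds the tenant from then until $S$. So (1) is an equality. The pair $(J,\sigma)$ is determined by the service processes up to the stopping time $W_i\ge H$. It is therefore independent of $A_i$ and of the gaps of $D_i$ after $W_i$, which are also independent of each other. Hence $\mathbb E[S-W_i;J=i]=\rho_i\mathbb E[\sigma;J=i]$. ∎

**Lemma 2 (Small regret forces early correction).** *Let $\theta\in\Theta_j$ and $G=\min_{i\ne j}W_i-W_j$. Put $Y(t)=\Gamma_j(n_j+1+A_j(t))-W_j$ if $j\ge1$, and $Y(t)=t$ if $j=0$. Under every policy and for all $t>0$,*

$$J(t)\ne j\ \Longrightarrow\ X\ge\min\{G,Y(t)\}. \tag{15}$$

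*If $j\ge1$ and $v$ satisfies $\Pr_\theta(X\ge x)\le v/x$ for $0<x\le n$, then*

$$\Pr_\theta\big(J(t)\ne j\big)\le C\Big(\frac{1+v}t+\frac{v+1/g}{ng}\Big). \tag{16}$$

*One may always take $v=R_n(\theta)+C/(ng^3)$.*

*Proof.* If $J\ne j$, then $S\ge W_J\ge W_j+G$. If $J=j$ and $J(t)\ne j$, then $\sigma>t$, and (1) gives $S\ge W_j+Y(t)$. This proves (15).

For $j\ge1$, $Y(t)$ has mean $\rho_jt$ and variance $2\lambda_jt/\mu_j^2$. Chebyshev's inequality gives $\Pr(Y(t)<\rho_jt/2)\le8/(\lambda_jt)$ and $\Pr(G<ng/2)\le C/(ng^2)$. Applying the hypothesis at $x=\min\{\rho_jt,ng\}/2$ gives (16). The last claim follows from Markov's inequality and (11). ∎

For the next lemma, fix $\theta\in\Theta_j$ and $\theta'\in\Theta_{j'}$ with distinct $j,j'\ge1$. Under each of the two laws, call its best queue *right* and every other option *wrong*. Let $u>0$ satisfy $u\chi(\theta,\theta')\le1$ and $u\chi(\theta',\theta)\le1$. For $x\ge1$, say that $(m,x)$ is *attained* if, under one of the two laws and for some $s\le x$,

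$$\Pr\big(N(us)\ge m,\ J(us)\text{ is wrong}\big)\ge1/x.$$

**Lemma 3 (Alternation).** *Let $r,M\ge1$. Suppose that a policy with quota $k$ satisfies, under both laws,*

$$\Pr\big(J(ut)\text{ is wrong}\big)\le\frac rt+\frac rM\qquad\text{for all }t>0. \tag{17}$$

*If $(m,x)$ is attained, then $8rx\ge L_{k-m}(M)$. In particular, $8r\ge L_k(M)$.*

*Proof.* An attained pair has $m\le k$, and we use downward induction on $m$. Put $z=rx\ge1$. If $4z>M$, the claim is immediate.

Otherwise (17) at $t=4z$ is at most $1/(2x)$. Passing from a wrong option to the right queue takes a jockey. So, under the law that attains $(m,x)$, with probability at least $1/(2x)$ the tenant is in the right queue at time $4zu$ and has made at least $m+1$ jockeys. In particular $m<k$.

Under the other law that queue is wrong, and by (13) the same event has probability at least $1/x'$, where $x'=4x^2e^{4z}\ge4z$. Thus $(m+1,x')$ is attained. By induction,

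$$L_{k-m-1}(M)\le8rx'\le32z^2e^{4z}\le e^{8z}.$$

Taking logarithms proves the claim. Finally, queue 1 is wrong under at least one of the laws, so $(0,1)$ is attained with $s<0$. ∎

### Proof of Theorems II.1 and II.3

**Lower bound for every quota.** Fix $\theta,\theta'$ as in Lemma 3. By Lemma 2, (17) holds with $M=n$ and $r=C(1+v)$, where $v$ is valid for both laws. We may take $v=\max\{R_n(\theta),R_n(\theta')\}+C$. Lemma 3 now gives (7).

**Sharp lower bound.** Fix $k$ and an efficient sequence. On $\Theta_1$ there is nothing to prove. Let $\theta\in\Theta_j$ with $j\ne1$, and let $\theta'\in\Theta_{j'}\subseteq\mathcal A_j$. Put $\ell=L_k(n)$ if $j\ge2$ and $\ell=\ln n$ if $j=0$. For $0<\varepsilon<1$ set

$$t=\frac{(1-\varepsilon)\ell}{K(\theta,\theta')},\qquad p=\Pr_{\theta'}\big(J(t)=j\big).$$

We claim that $p\le e^{-(1-o(1))\ell}$.

Suppose $j\ge2$ and $p>0$. Reaching queue $j$ takes a jockey, so $(1,\max\{t/u,1/p\})$ is attained. Lemma 3 and efficiency give

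$$\max\{t/u,1/p\}\ge\frac{L_{k-1}(n)}{8r}=e^{(1-o(1))\ell}.$$

Since $t=O(\ell)$, the claim follows. If $j=0$, reneging is final, so (16) gives $p\le\Pr_{\theta'}(J(n)\ne j')\le n^{-1+o(1)}$.

Let $\Lambda_t$ be the log-likelihood ratio of $\theta$ to $\theta'$ on $\mathcal F_t$. Under $\theta$, the law of large numbers gives $\Lambda_t/t\to K(\theta,\theta')$. Therefore

$$\Pr_\theta\big(J(t)=j\big)\le p\,e^{(1-\varepsilon/2)\ell}+\Pr_\theta\big(\Lambda_t>(1-\varepsilon/2)\ell\big)\to0.$$

In probability, $Y(t)/t\to\rho_j$ and $G/n$ tends to a positive constant. Apply (15), with $K(\theta,\theta')$ arbitrarily close to $I(\theta)$. This gives

$$\Pr_\theta\big(X\ge(1-\varepsilon')\rho_j\ell/I(\theta)\big)\to1\qquad\text{for every }\varepsilon'>0. \tag{18}$$

Together with $X\ge0$ and (11), this proves the lower bounds in (6).

**Growth of the correct evidence.** We turn to the escalation rule. Let $\theta\in\Theta_j$ and $\hat\theta(t)=(D_i(t)/t)_i$. The inequality $\ln D!\ge D\ln D-D$ gives

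$$Z_j(t)\ge t\inf_{\theta'\in\mathcal A_j}K(\hat\theta(t),\theta')-\sum_i\frac{D_i(t)}t-d\ln(1+t).$$

Uniformly for $x$ near $\theta$, $K(x,\theta')\to\infty$ as any coordinate of $\theta'$ tends to $0$ or $\infty$. So the infimum can be taken over a fixed compact set, and it is continuous at $\theta$.

Fix $0<I'<I(\theta)$. Let $\xi$ be one plus the last positive integer $t$ with $Z_j(t)<I't$, or $1$ if there is none. Poisson Chernoff bounds show that $\xi$ has an exponential tail. Its law does not depend on $n$ or $k$. With $\tau(a)=\lceil a/I'\rceil+\xi$, we have $Z_j(t)\ge a$ at every integer $t\ge\tau(a)$. Since $a_k\le2\ln n$, (12) gives $\Pr(\tau(a_k)\ge H)=O(n^{-2})$.

**Upper bound when reneging is best.** Let $j=0$. If $\tau(a_k)<H$, the tenant reneges by time $\tau(a_k)$. In all cases $\sigma\le H\le\max_iW_i$. So (11), (12) and (14) give $\mathbb EX\le a_k/I'+O(1)$.

**Upper bound when a queue is best.** Let $j\ge1$, and define

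$$U=\sup_{t\ge0}\sum_i\Big(\ln\frac{D_i(t)!}{(1+t)^{D_i(t)+1}}-D_i(t)\ln\mu_i+\mu_it\Big).$$

The exponential of the sum is the likelihood ratio of $\theta'$ to $\theta$, averaged over independent $\mathrm{Exp}(1)$ coordinates $\mu'_i$. It is a nonnegative martingale of mean one, so Ville's maximal inequality gives $\Pr_\theta(U\ge a)\le e^{-a}$. For every option $i\ne j$, including $0$, we have $\theta\in\mathcal A_i$ and hence $Z_i(t)\le U$ for all $t$.

Put $a_0=-\infty$ and suppose that $a_m\le U<a_{m+1}$, where $0\le m<k$. The tenant never reneges, and any jockey after the $m$-th can only go to $j$. So whenever the tenant is outside queue $j$, it has made at most $m$ jockeys. From time $\tau(a_{m+1})$ on, $j$ is the unique maximizer and its evidence is at least $a_{m+1}$. It follows that $\sigma\le\tau(a_{m+1})$, and that $J=j$ if $\tau(a_{m+1})<H$. If $m=0$, there is at most one jockey, and there is none when $j=1$.

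The event $\{U\ge a_k\}\cup\{\tau(a_k)\ge H\}$ has probability at most $n^{-1}e^{-\sqrt{\ln n}}+O(n^{-2})$. By (12), it contributes $o(1)$ to (14), uniformly in $k$. Hence

$$\mathbb EX\le\rho_j\mathbf 1_{\{j\ne1\}}\mathbb E\tau(a_1)+\rho_j\sum_{m=1}^{k-1}\mathbb E[\tau(a_{m+1});U\ge a_m]+o(1).$$

We have $a_{m+1}\le2e^{\ell_m}$. Using Cauchy–Schwarz for $\xi$, the $m$-th summand is at most

$$C\big(a_{m+1}e^{-a_m}+e^{-a_m/2}\big)\le Ce^{-\sqrt{\ell_m}}.$$

Since $k\le\log^*n$, we have $\ell_{m+1}=e^{\ell_m}\ge\ell_m+1$ for $2\le m<k$, and $\ell_2\ge\ell_1$. Therefore

$$R_n(\theta)\le\mathbb EX\le\mathbf 1_{\{j\ne1\}}\Big(\frac{\rho_ja_1}{I'}+C\Big)+C\sum_{s=0}^\infty e^{-\sqrt{L_k(n)+s}}+o(1). \tag{19}$$

The series is bounded uniformly in $n$ and $k$, which gives the upper bound in Theorem II.3. The last assertion of that theorem follows because $L_{k_n}(n)$ is bounded exactly when $k_n\ge\log^*n-O(1)$.

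For fixed $k$ the series tends to zero. Letting $I'\uparrow I(\theta)$, here and in the case $j=0$, gives the upper bounds in (6). In particular the rule is efficient, so equality holds in (6). ∎

### Proof of Corollary II.2

Let $\theta\in\Theta_j$, let $F$ be the distribution function of $T/n$, and put

$$\Phi=n\big(F(S/n)-F(W_*/n)\big),\qquad\text{so that}\qquad 0\le\Phi\le\|f\|_\infty X.$$

The informed optimum lies between $\mathbb EF(W_*/n)$ and $\mathbb EF(W_j/n)$. By (11), $n\Pi_n=\mathbb E\Phi+o(1)$. This and (19) settle the case $j=1$.

Outside an event of probability $O(n^{-2})$ we have $|W_*/n-w_j|\le w_j/2$, and then $\Phi\ge c\min\{X,n\}$. So $v=C(1+n\Pi_n)$ is valid in Lemma 2. The proof of (18) used the regret only through $v$, so (18) holds under the new definition of efficiency. Since $W_*/n\to w_j$ in probability and $f$ is continuous, $\liminf\mathbb E\Phi/\ell\ge f(w_j)\rho_j/I(\theta)$ for $j\ne1$.

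For the escalation rule, (18) and the matching bound on $\mathbb EX$ imply $X/\ell\to\rho_j/I(\theta)$ in $L^1$. Thus $\Phi/\ell$ is uniformly integrable and converges in probability to $f(w_j)\rho_j/I(\theta)$. Its mean has the same limit. ∎

### Proof of Theorem III.1

Put $\Delta=|\mu_1-\mu_2|$ and let $j$ be a fastest queue. If $\Delta>0$, then $\theta\in\Theta_j$ and $g\asymp\Delta$.

**Lower bound in (a).** For $n^{-1/3}\le\delta\le\mu_+-\mu_-$, set

$$\theta^0=(\mu_-,\mu_-),\quad\theta^1=(\mu_-+\delta,\mu_-),\quad\theta^2=(\mu_-,\mu_-+\delta),\quad u=\frac{\mu_-}{2\delta^2},\quad M=n\delta^3.$$

Then $u\chi\le1$ for every ordered pair of these three vectors. Let $\bar R=\max\{R_n(\theta^1),R_n(\theta^2)\}$. Lemma 2 with $v=\bar R+C$ gives a constant $C_1$ such that, for $i=1,2$ and all $t>0$,

$$\Pr_{\theta^i}\big(J(ut)\ne i\big)\le r_0\Big(\frac1t+\frac1M\Big),\qquad r_0=C_1(\delta^2\bar R+\delta). \tag{20}$$

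If $r_0\le1/10$, the event $\{J(u)=2\}$ has probability at least $0.8$ under $\theta^2$ and at most $0.2$ under $\theta^1$. This contradicts (13), because $0.64>0.2e$. So Lemma 3 applies with $r=10r_0$ and gives $80r_0\ge L_k(M)$. With $\delta_0=\min\{\mu_+-\mu_-,1/(160C_1)\}$, we obtain $\delta^2\bar R\ge L_k(M)/(160C_1)$ for $\delta\le\delta_0$.

**Lower bound in (b).** Let $\alpha=\sup_\theta\delta(\theta)^2R_n(\theta)$. The bound just proved, at $\delta=\delta_0$, gives $\alpha\ge c\ln n$ for $k=1$ and $\alpha\ge c$ for all $k$. For $k\ge2$ we may assume $\alpha\le\ln n$. Put

$$r=\max\{1,C_1(\alpha+\delta_0)\}\le C\alpha,\qquad s_l=\frac{\mu_-}{2\delta_0^2}(48r)^l.$$

Fix $l\ge0$ with $s_l\le n^{1/3}$, and choose $\delta$ so that $u=s_l$. Then $\delta\le\delta_0$, $r_0\le r$, and $M\ge c\sqrt n\ge48r$ for large $n$.

For some $i\in\{1,2\}$ we have $\Pr_{\theta^0}(J(s_l)\ne i)\ge1/2$. By (13), $\Pr_{\theta^i}(J(s_l)\ne i)\ge1/(4e)>1/12$. By (20), $\Pr_{\theta^i}(J(s_{l+1})\ne i)\le1/24$. So under $\theta^i$ a jockey occurs in $(s_l,s_{l+1}]$ with probability at least $1/24$. By (13) again, this event has probability at least $e^{-48r}/576$ under $\theta^0$.

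The law $\Pr_{\theta^0}$ does not depend on $l$, and there are at least $c\ln n/\ln(48r)$ such disjoint intervals. The expected number of jockeys is at most $k$, so $k\ge ce^{-49r}\ln n$. Hence $L_1((\ln n)/k)\le Cr\le C\alpha$.

**Tools for the upper bounds.** Both rules below use only $D_1,D_2$, never renege, and plan all moves before time $n^{3/4}$. Moves planned at or after $H$ are cancelled. Cancellation cannot increase $\sigma$, and by (12) it changes $J$ with probability $O(n^{-2})$. With $\sigma$ and $J$ now referring to the planned moves, we claim that

$$R_n(\theta)\le C\big(\mathbb E\sigma+n\Delta\Pr(J\ne j)+\delta(\theta)^{-2}\big). \tag{21}$$

It suffices to bound the first term of (14). If $\Delta<n^{-1/3}$, it is at most $C(n\Delta+\sqrt n)\le Cn^{2/3}$. Otherwise let $i$ be the slower queue and $\gamma=w_i-w_j\asymp\Delta$. Fourth moments give $\mathbb E[W_i-W_j;B]\le2n\gamma\Pr(B)+C/(n\gamma^3)$ for every event $B$. With (11), this proves (21).

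Put $\beta=100\mu_+$. Let $Q$ be the increment of $D_j-D_{3-j}$ over an interval of length $s$. Bernstein's inequality gives, for either sign,

$$\Pr\big(\pm(Q-\Delta s)\ge y\big)\le e^{-20y^2/(\beta s)},\qquad0\le y\le\mu_+s. \tag{22}$$

**Upper bound in (a).** Put $M=n\delta^3$ and replace $k$ by $\min\{k,\max\{1,\log^*M\}\}$. Let $\ell_m=L_{k+1-m}(M)$ and $t_m=\beta\delta^{-2}\ell_m$ for $1\le m\le k$. Since $L_1(M)\le M^{2/3}$, all $t_m$ are at most $\beta n^{2/3}$. At each $t_m$ the tenant selects the queue with the larger count $D_i(t_m)$, and stays if the counts are equal.

If $\Delta<\delta\le\delta(\theta)$, then $\delta=n^{-1/3}$ and (21) is $O(n^{2/3})$, as required. Now let $\Delta\ge\delta$. By (22), queue $j$ fails to lead at $t_m$ with probability at most $e^{-20\ell_m\Delta^2/\delta^2}$. If there is no failure, then $\sigma\le t_1$. If the last failure is at $t_m$, then $\sigma\le t_{\min\{m+1,k\}}\le\beta\delta^{-2}e^{\ell_m}$. The $\ell_m$ grow as in the proof of (19), so

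$$\mathbb E\sigma\le t_1+\beta\delta^{-2}\sum_me^{-19\ell_m}\le C\delta^{-2}L_k(M).$$

Also $n\Delta\Pr(J\ne j)\le n\Delta e^{-20\ell_k\Delta^2/\delta^2}\le n\delta e^{-\ell_k}\le\delta^{-2}$. Now apply (21).

**Upper bound in (b).** Divide time into blocks $(s,2s]$, where $s$ is an integer power of $2$. For a *level* $h\ge1$, its *window* consists of the blocks with

$$\beta h/\mu_+^2\le s\le2\beta hn^{2/3}.$$

For large $n$, a window has at most $\ln n$ blocks. A block of the window *points to* queue $i$ at level $h$ if the increment of $D_i-D_{3-i}$ over it is at least $\frac12\sqrt{\beta hs}$.

Put $h_1=L_1((\ln n)/k)$ and $h_2=\ln n\ge h_1$. At the end of each block, the tenant jockeys once if the block points to the other queue and its quota is not used up. It uses level $h_1$ for its first $k-1$ jockeys and level $h_2$ for the $k$-th.

Call a block *false* if it points away from $j$. By (22), this has probability at most $e^{-5h}$. If $s\Delta^2\ge\beta h$, the block points to $j$ except with probability $e^{-5\Delta^2s/\beta}$.

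Say that level $h$ *fails* if the last block of its window does not point to $j$, and in that case let $\tau_h$ be the end of the window. Otherwise let $\tau_h$ be the end of the first block from which onward all blocks of the window point to $j$. Writing $\delta=\delta(\theta)$, we have

$$\mathbb E\big(\tau_h-4\beta h\delta^{-2}\big)^+\le C\delta^{-2},\qquad n\Delta\Pr(h\text{ fails})\le\delta^{-2}. \tag{23}$$

Both bounds are immediate if $\Delta<n^{-1/3}$. Otherwise the first follows by summing $4se^{-5\Delta^2s/\beta}$ over dyadic $s\ge\beta h/\Delta^2$. The second holds because the last block has $s>\beta hn^{2/3}$, so that $\Pr(h\text{ fails})\le e^{-5(n\Delta^3)^{2/3}}\le1/(n\Delta^3)$.

Some block is false at level $h_2$ with probability at most $n^{-5}\ln n$. This event contributes $o(1)$ to (21), and we exclude it. The $k$-th jockey can then only go to $j$, and three facts follow.

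1. None of the first $k-1$ jockeys occurs after $\tau_{h_1}$. The $k$-th, if it occurs, is no later than $\max\{2\tau_{h_1},\tau_{h_2}\}$.
2. If neither level fails, then $J=j$. Indeed, at $\tau_{h_1}$ the tenant settles in queue $j$ unless only its last jockey remains. In that case it reaches $j$ by the end of the window of level $h_2$.
3. Jockeys alternate in direction. So the $k$-th can occur only on the event $B$ that at least $q=\lfloor k/2\rfloor$ blocks are false at level $h_1$.

By (21) and (23), these facts give

$$R_n(\theta)\le C\delta^{-2}\big(h_1+h_2\Pr(B)\big).$$

For $k=1$ this is the claim. For $k\ge2$ we have $q\ge1$ and $\ln n\le ke^{h_1}\le3qe^{h_1}$. Disjoint blocks are independent, so

$$\Pr(B)\le\Big(\frac{e\ln n}{q}e^{-5h_1}\Big)^q\le e^{-h_1q}\le e^{-h_1}e^{1-q}\le\frac{3qe^{1-q}}{\ln n}\le\frac3{\ln n}.$$

Thus $h_2\Pr(B)\le3$, and $\delta(\theta)^2R_n(\theta)\le Ch_1$ for every $\theta$. ∎
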